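\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mes}{mes}

\title{The rate of convergence of the method of codifferential descent:\\ slow orbits and chaotic acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demyanov's method of codifferential descent, which uses exact line search, is known to minimize a maximum of smooth convex functions at the rate $O(1/n)$. We study its actual rate for a maximum of $m$ such functions of $d$ variables, all active at a nondegenerate minimizer. In the first part of the paper we show that if $2\le m\le d$ and two genericity conditions hold, then there are starting points arbitrarily near the solution for which $n$ times the error tends to an explicit positive constant, even if the problem is strongly convex. In the second part we take $d=m=2$ and assume that the two functions have different curvatures along their ridge. For almost every starting point near the solution at which the more curved function is active, we prove that the error is $O(n^{-2}\log^2n)$, and is not $O(n^{-2}\log^{-2-\eta}n)$ for any $\eta>0$. With bounded step sizes it is at least $c/n$. The acceleration is caused by chaotic motion of the iterates. Finally, we show that for piecewise affine functions the number of iterations cannot be bounded in terms of the dimension and the number of pieces.
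\end{abstract}

\section{Introduction}

The method of codifferential descent (MCD) is the basic algorithm of Demyanov's codifferential calculus \cite{DR}. In each iteration one finds the element of least norm in a set of affine functions approximating the objective function, and performs exact line search along its linear part. General convergence theorems for the MCD were proved in \cite{Dol18}. Dolgopolik \cite{Dol20} showed that for a class of nonsmooth convex functions, which includes maxima of smooth ones, the error after $n$ iterations is $O(1/n)$. He also proved finite termination for piecewise affine functions, and asked for sharp iteration bounds in that case.

Better rates have since been obtained mainly by changing the method. A quadratically regularized version converges linearly \cite{Dol18}, like the classical linearization methods \cite{Polak}, and an accelerated version has the rate $O(1/n^2)$ \cite{Dol23}. The original method converges linearly if the hypodifferential reproduces the function exactly \cite{Dol23}, but the usual hypodifferential of a maximum of nonlinear functions does not. Recently Abbasov \cite{Abb} analysed constant step sizes and a rescaled metric for strongly convex max-functions (see also \cite{QN}). His experiments led him to call for a further theoretical study of exact line search. To the best of our knowledge, the true rate of the original method on a nondegenerate minimax problem was unknown.

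Our goal is to find this rate. We consider a maximum of $m$ smooth convex functions of $d$ variables, all active at a nondegenerate minimizer, and obtain two different answers. In the worst case the estimate of \cite{Dol20} cannot be improved for \emph{any} generic problem with $2\le m\le d$: there are starting points for which the error is asymptotically $c/n$, and we compute $c$ (Theorem~\ref{ThWorst}).

Our main result is that these points can be exceptional. Let $d=m=2$, and let the two functions have different curvatures along the curve on which they coincide. Then for almost every starting point near the solution, on the side where the more curved function is active, the error satisfies
\[
 \limsup_{n\to\infty}\frac{\log (f(x_n)-\min f)}{\log n}=-2
\]
(Theorem~\ref{ThMain}). From these points the method does not converge linearly, but up to logarithmic factors it reaches the accelerated rate $1/n^2$, although it uses no memory, parameters or randomization. The gain is due to the exact line search, since with bounded step sizes the error is at least $c/n$ on the same side (Proposition~\ref{PrBounded}).

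The reason is that after a rescaling one iteration is close to the map $Y\mapsto(1-\theta)Y-\theta/Y$ with $0<\theta<1$. This is a generalized Boole transformation, which is known to be chaotic \cite{UO}. Its typical orbit occasionally comes very close to $Y=0$, and at these moments the MCD makes a very long step.

The study of descent methods through rescaled dynamics goes back to Akaike \cite{Akaike}, who found the limiting two-cycle of steepest descent. Chaos in gradient methods for quadratic functions was investigated in \cite{PWZ,DA}, and acceleration by suitably distributed step sizes in \cite{PZ,AP}. We borrow this point of view, together with invariant cones and bounded distortion from hyperbolic dynamics \cite{KH} and the counting of long runs from \cite{ER}. The main difficulty here is that the limit map stops being a good approximation precisely at the steps that produce the progress.

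Section~\ref{SecPrel} describes the method and the class of problems. The worst-case rate is found in Section~\ref{SecWorst}, and the typical rate in Section~\ref{SecTypical}. Section~\ref{SecPA} gives a short example on the piecewise affine case.

\section{Preliminaries}\label{SecPrel}

Let $f=\max\{f_1,\dots,f_m\}$, where $f_i\colon\mathbb R^d\to\mathbb R$ are convex and infinitely differentiable. The standard hypodifferential of $f$ is
\[
 \underline df(x)=\co\{(f_i(x)-f(x),\nabla f_i(x))\mid 1\le i\le m\}\subset\mathbb R\times\mathbb R^d .
\]
The hyperdifferential is trivial, and the MCD takes the following form.

\medskip
\noindent\textbf{Algorithm 1} (the MCD).

\noindent\emph{Step} 1. Choose $x_0\in\mathbb R^d$ and put $n=0$.

\noindent\emph{Step} 2. Find $(a_n,v_n)\in\underline df(x_n)$ minimizing $a^2+|v|^2$. If it is zero, stop.

\noindent\emph{Step} 3. Find $\alpha_n\ge0$ minimizing $f(x_n-\alpha v_n)$.

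\noindent\emph{Step} 4. Put $x_{n+1}=x_n-\alpha_nv_n$, increase $n$ by one, and return to Step 2.

\medskip
We place the solution at the origin and normalize the optimal value to zero.

\begin{definition}
The problem is called \emph{nondegenerate} if
\begin{enumerate}
\item $f_i(0)=0$ for all $i$, the vectors $\nabla f_i(0)$ are affinely independent, and $\sum_i\lambda_i\nabla f_i(0)=0$ for some $\lambda_i>0$ with $\sum_i\lambda_i=1$;
\item the Hessian at $0$ of $L=\sum_i\lambda_if_i$ is positive definite on the subspace $U=\{u\mid\langle\nabla f_i(0),u\rangle=0\ \forall i\}$.
\end{enumerate}
\end{definition}

These are the usual second order sufficient conditions, with the additional requirement that all functions be active. They are assumed until Section~\ref{SecPA}. Under them $0$ is the unique minimizer, the sets $\{f\le t\}$ shrink to it as $t\to+0$, and $f(x_n)=O(1/n)$ by \cite[Theorem~3.5 and Remark~3.1]{Dol20}. Near $0$ the \emph{ridge} $\{f_1=\dots=f_m\}$ is a manifold with tangent space $U$ of dimension $d-m+1$. Denote by $H\colon U\to U$ the operator of the quadratic form $\nabla^2L(0)$ on $U$.

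Put $w_j=f_1-f_j$ for $j\ge2$, and let $P(x)$ be the orthogonal projection onto the orthogonal complement of the vectors $\nabla w_j(x)$.

\begin{lemma}\label{LemDir}
If $x$ is near $0$ and $f_1(x)=f(x)$, then the element of least norm in $\underline df(x)$ is
$(a,v)=(-\sum_jp_jw_j,\ \nabla f_1-\sum_jp_j\nabla w_j)$, where the functions $p_j$ are smooth and $p_j(0)=\lambda_j$. Moreover,
\begin{equation}\label{Dir}
 \langle\nabla w_j,v\rangle=|a|w_j,\qquad P(x)v=P(x)\nabla L,\qquad\langle\nabla f_1,v\rangle=a^2+|v|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $p\mapsto(\sum p_jw_j)^2+|\nabla f_1-\sum p_j\nabla w_j|^2$ is a strictly convex quadratic. Its minimizer depends smoothly on $x$ and equals $(\lambda_2,\dots,\lambda_m)$ at $0$. Hence for $x$ near $0$ it defines a convex combination. The first equality in \eqref{Dir} is the stationarity condition, and the second follows from $L=f_1-\sum\lambda_jw_j$. The third is obtained by multiplying the first by $p_j$ and summing.
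\end{proof}

Below, a prime marks a quantity evaluated at the next iterate, and $F\asymp G$ means that $F/G$ lies between two positive constants.

\section{The worst-case rate of convergence}\label{SecWorst}

We look for orbits that jump back and forth along the ridge while approaching it very slowly.

\begin{theorem}\label{ThWorst}
Let the problem be nondegenerate and $2\le m\le d$. Suppose that the largest eigenvalue $h$ of $H$ is simple, let $e$ be a corresponding unit eigenvector, and put $A_i=\langle\nabla^2f_i(0)e,e\rangle$.
\begin{enumerate}
\item[(a)] If $A=\max_iA_i$ is attained at only one index, then every neighbourhood of $0$ contains a point $x_0$ for which the MCD satisfies
\begin{equation}\label{Slow}
 \lim_{n\to\infty}nf(x_n)=h-\frac{h^2}{2A}>0 .
\end{equation}
\item[(b)] If $m=2$ and $A=\min_iA_i\in(h/2,h)$, then every neighbourhood of $0$ contains a nonempty open set of points $x_0$ for which \eqref{Slow} holds.
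\end{enumerate}
\end{theorem}

\begin{proof}
Renumber the functions so that $A=A_1$, and put $Q_i=\nabla^2f_i(0)$ and $\theta=h/A$. Since $h=\sum\lambda_iA_i$, we have $0<\theta<1$ in case (a), and $1<\theta<2$ in case (b).

Define $s=\sum_{j\ge2}\lambda_jw_j$ and $z(x)=P(0)P(x)\nabla L(x)\in U$. The derivative of $z$ at $0$ coincides with $H$ on $U$, so $(z,w_2,\dots,w_m)$ are local coordinates. Consider points at which all $w_j$ are nonnegative, $s>0$ is small, and $Y=z/s$ is close to $\pm ye$, where $y=\sqrt{\theta/(2-\theta)}$. At such points $|x|=O(s)$ and $f=L+s=s+O(s^2)$. By Lemma~\ref{LemDir},
\[
 |a|=s+O(s^2),\qquad v=sY+O(s^2).
\]
Thus $f_1(x-\alpha v)$ has the unique minimizer $\alpha=\alpha(Y)+O(s)$, where
\[
 \alpha(Y)=\frac{1+|Y|^2}{\langle Q_1Y,Y\rangle}.
\]
For the corresponding point $x'$, Taylor's formula and \eqref{Dir} give
\begin{align}
 w_j'&=(1-\alpha|a|)w_j+\tfrac12\alpha^2s^2\langle(Q_1-Q_j)Y,Y\rangle+O(s^3),\label{W1}\\
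 Y'&=Y-\alpha(Y)HY+O(s),\label{W2}\\
 f_1(x')&=f(x)-\tfrac12\alpha(Y)(1+|Y|^2)s^2+O(s^3).\label{W3}
\end{align}
All $w_j'$ are positive. In case (a) this is so because $A_1>A_j$, and in case (b) because $w_2\asymp s$. Hence $f(x')=f_1(x')$, and $x'$ is the next iterate of the MCD.

By \eqref{W2}, the points $Z_n=(-1)^nY_n$ satisfy $Z_{n+1}=F(Z_n)+O(s_n)$, where $F(Z)=\alpha(Z)HZ-Z$. Since $\alpha(ye)=2/h$, the point $ye$ is fixed by $F$. Differentiating, we find that $e$ is an eigenvector of $DF(ye)$ with eigenvalue $2\theta-3$. On the quotient of $U$ by the line spanned by $e$, this operator acts as $2H/h-I$, whose eigenvalues there lie in $(-1,1)$. So the fixed point is hyperbolic.

In case (b) it is attracting. A small ball $B$ around it, in an adapted norm, therefore contains all $Z_n$, provided $Z_0\in B$ and $s_0$ is small.

In case (a) take a small box $B=\{|\zeta_1|\le r,\ |\zeta_2|\le r\}$, where $\zeta_1$ and $\zeta_2$ are the unstable and stable components of $Z-ye$ in an adapted norm. For small $s$ one step from $B$ preserves the inequality $|\zeta_2|\le r$, and sends the faces $\zeta_1=\pm r$ into $\{\mp\zeta_1>r\}$. Fix small positive values of the $w_j$, put $\zeta_2=0$, and let $\zeta_1$ run over $J_0=[-r,r]$. By continuity there are nested compact intervals $J_n$ such that $Z_0,\dots,Z_n\in B$ for parameters in $J_n$, and the unstable component of $Z_n$ maps $J_n$ onto $[-r,r]$. For a parameter in $\bigcap_nJ_n$ all $Z_n$ lie in $B$.

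In both cases $s_n\to0$ by \eqref{W3}. Every cluster point of $\{Z_n\}$ then belongs to a two-sided orbit of $F$ contained in $B$. By hyperbolicity, $Z_n\to ye$. Now \eqref{W3} yields
\[
 \frac1{f(x_{n+1})}-\frac1{f(x_n)}\to\frac{1+y^2}{h}=\frac2{h(2-\theta)},
\]
which implies \eqref{Slow}.
\end{proof}

\begin{remark}
The two remaining values of $m$ are simple. If $m=1$, the MCD is the steepest descent method and converges linearly. If $m=d+1$, then by \eqref{Dir} the point $x+v/a$ of the search ray is the Newton iterate for the system $w_j=0$. Since $f(x)\asymp|x|$ in this case, the convergence is quadratic (cf.\ \cite{Dol18}).
\end{remark}

\section{The typical rate of convergence in the plane}\label{SecTypical}

Throughout this section $d=m=2$, the numbers $h$ and $A_i$ are as in Theorem~\ref{ThWorst}, and
\[
 A:=A_1>A_2,\qquad\theta=h/A\in(0,1),\qquad\rho=1-\theta .
\]
The two-cycle used above is now repelling, and we have to describe the whole dynamics.

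\subsection{One iteration of the method}

Put $w=f_1-f_2$ and $\nu=\nabla w/|\nabla w|$, and let $\tau$ be a smooth unit vector field orthogonal to $\nu$. Write $\nabla f_1=g\tau+q\nu$, so that $q(0)=\lambda_2|\nabla w(0)|>0$. It is convenient to change the definition of $s$ slightly and set
\[
 s=\frac{qw}{\sqrt{w^2+|\nabla w|^2}} .
\]
Solving the one-dimensional quadratic problem from Lemma~\ref{LemDir} gives
\begin{equation}\label{V}
 v=g\tau+\frac{s^2}{q}\nu\qquad\text{for }s\ge0 .
\end{equation}
We have $g=\langle\nabla L,\tau\rangle$, and $s/w$ is a smooth function equal to $\lambda_2$ at $0$. Hence $\partial_\tau s$ is a smooth multiple of $s$, and
\begin{equation}\label{Jets}
 \partial_\tau g(0)=h,\qquad\partial_\nu s(0)=q(0),\qquad\langle\nabla^2s(0)\tau,\tau\rangle=A-h=\rho A .
\end{equation}
In particular, $(g,s)$ are local coordinates.

We work in the set $\Omega=\{s\ge0,\ 0<f\le\bar f\}$, where $\bar f\in(0,1)$ is small and will be decreased finitely many times. Positive constants $c,C$ depend only on the problem, and $o(1)$ tends to zero with $\bar f$ uniformly on $\Omega$. On this set
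\begin{equation}\label{Gap}
 f=L+\lambda_2w=(1+o(1))\Big(s+\frac{g^2}{2h}\Big).
\end{equation}
Introduce the constants
\[
 \gamma=\frac{\rho}{2A\theta(2-\theta)},\qquad k=\frac1{A(2-\theta)},\qquad t_0=\frac{2A}{1+\theta},
\]
and fix $t_\pm$ with $2\rho A<t_-<t_0<t_+<1/k$. Our main coordinates are
\[
 S=s+\gamma g^2\asymp f,\qquad Y=g/S .
\]
Note that $\gamma SY^2\le1$, with equality exactly on the ridge. We also use the notation
\begin{gather*}
 T(Y)=\rho Y-\frac\theta Y,\qquad\chi=Y+\frac1Y,\qquad t=\frac S{Y^2},\qquad u=1-kt,\\
 \delta=S|\chi|,\qquad\varepsilon=\min\{1,S\chi^2\},
\end{gather*}
with $t=\infty$ and $\varepsilon=1$ if $Y=0$. The relation $F=O_1(M)$ means that $|F|+|Y\partial_YF|+|S\partial_SF|\le CM$.

\begin{lemma}\label{LemStep}
For $x\in\Omega$ the next iterate $x'$ is unique, belongs to $\Omega\cup\{0\}$, depends continuously on $x$, and satisfies
\begin{equation}\label{Decr}
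 1-f(x')/f(x)\asymp\varepsilon .
\end{equation}
The step is of one of the following two types.

A \emph{free} step has $t\le t_+$, $S\chi^2\le C$, $\delta=o(1)$, and
\begin{equation}\label{Free}
 S'=S\big(u+O_1(\delta)\big),\qquad Y'=\frac{T(Y)}u+O_1(\delta|\chi|).
\end{equation}

A \emph{blocked} step has $t\ge t_-$ and ends on the ridge. With $y=g/s$ and $\kappa=y^2/s$ one has $g'=\Psi(r,y,s)$ and $r=R(\kappa,y,s)$, where $\Psi$ and $R$ are smooth, and
\begin{equation}\label{Blocked}
 \Psi(r,y,s)=-hry+O(y^2+s),\qquad R(\kappa,0,0)=r_1(\kappa):=\frac2{1+\sqrt{1-2\rho A\kappa}} .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $t\le t_+$. Then $S\chi^2=SY^2+2S+t\le C$, so $\delta^2\le CS$. Put $b=s^2/g$ and $\zeta=g+b$. By \eqref{V}, the search line has the direction $e_b=\tau+(b/q)\nu$, and $\langle\nabla f_1,e_b\rangle=\zeta$. Let $\hat x=x-\ell e_b$ be the minimizer of $f_1$ on this line, and mark its coordinates by hats.

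By the implicit function theorem, $\ell$ is a smooth function of $(g,s,b)$, regarded as independent variables near zero, and $\ell=\zeta(1/A+\ldots)$. The dots denote a smooth function vanishing at zero. Any such function is $O_1(\delta)$, because $g$, $s$ and $b$ are. Taylor's formula and \eqref{Jets} give
\[
 \hat g=g-\theta\zeta+O_1(\delta^2),\qquad
 \hat s=s-\frac{\zeta b}A+\frac{\rho\zeta^2}{2A}+O_1(\delta S).
\]
The constant $\gamma$ is chosen so that the terms with $\zeta^2$ cancel in $\hat S=\hat s+\gamma\hat g^2$, leaving $\hat S=S-k\zeta b+O_1(\delta S)$. From $b=S/Y-2\gamma gS+\gamma^2g^3$ we get
\[
 \zeta=S\chi+O_1(\delta S),\qquad\zeta b=s^2+b^2=St+O_1(\delta S).
\]
Hence $\hat g=S(T(Y)+O_1(\delta|\chi|))$. Since $u\ge1-kt_+>0$, the point $\hat x$ satisfies \eqref{Free}.

If $\hat s\ge0$, then $f(\hat x)=f_1(\hat x)$ and therefore $x'=\hat x$. We call such a step free. It decreases $f$ by $(A/2+o(1))\ell^2\asymp\delta^2$, which gives \eqref{Decr}. As $k+\gamma\theta^2=1/t_0$, we have
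\[
 \hat s/S=1-t/t_0-\rho^2\gamma SY^2+o(1).
\]
Moreover, $\gamma SY^2\le1$ and $t\cdot SY^2=S^2$. Consequently, $\hat s\le0$ is possible only if $t\ge t_0-o(1)$.

Suppose now that $t\ge t_-$. Then $|Y|\le C\sqrt S$, $s=(1+o(1))S$ and $\kappa=(1+o(1))/t$. Parametrize the search ray as $x(r)=x-r(y\tau+s\nu/q)$. The point $x$ is a smooth function of $(y,s)$, and for $0\le r\le3$ Taylor's formula gives
\begin{equation}\label{Ray}
 \frac{s(x(r))}s=1-r+\frac{\rho A\kappa r^2}2+\ldots,\qquad
 \frac1s\frac{d}{dr}f_1(x(r))=-1+A\kappa r+o(1).
\end{equation}
Here the dots denote a smooth function of $(r,\kappa,y,s)$ vanishing for $y=s=0$. Since $t_->2\rho A$, the smaller root $r_1(\kappa)$ of the quadratic polynomial is uniformly simple. So the ray first meets the ridge at $r=R(\kappa,y,s)$, with $R$ smooth. The function $\Psi(r,y,s)=g(x(r))$ is smooth and satisfies \eqref{Blocked} by \eqref{Jets}.

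At this meeting point the derivative of $w$ along the ray is at most $-cs$, and that of $L=f_1-\lambda_2w$ is $(h\kappa r_1+o(1))s$. Thus $f_2=L-\lambda_1w$ is strictly increasing there. The function $f_1$ strictly decreases up to this point in two situations. The first is $t\le t_+$ and $\hat s<0$. The second is $t>t_+$, because $A\kappa r_1(\kappa)$ increases with $\kappa$ and equals $1$ at $\kappa=1/t_0$. In both situations the meeting point is the unique minimizer of $f$ on the ray, and we call the step blocked. Then $\kappa\le1/t_0+o(1)$, and by \eqref{Gap}
\[
 f(x')/f(x)=\tfrac12h\kappa r_1^2+o(1)\le\frac\theta{1+\theta}+o(1)<\frac12 .
\]
Since $\varepsilon\asymp1$ for such a step, \eqref{Decr} holds. Continuity of $x'$ follows from its uniqueness and the compactness of sublevel sets.
\end{proof}

Assign to every $x\in\Omega$ with $x'\ne0$ the \emph{symbol}
\[
 \omega(x)=\begin{cases}\sgn Y&\text{if the step is free},\\-\sgn g'&\text{if the step is blocked.}\end{cases}
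\]
On the common boundary of the two types $t=t_0+o(1)$ and $\sgn g'=-\sgn Y$. Therefore $\omega$ is locally constant. By \eqref{Blocked}, and because $Y'=1/(\gamma g')$ on the ridge,
\begin{equation}\label{Sym}
 \omega=\sgn Y\ \text{ if }|Y|\ge CS,\qquad\quad-\omega Y'\ge cS^{-1/2}\ \text{ for a blocked step.}
\end{equation}

\subsection{Admissible arcs and symbolic coding}

Put $Y_0=2\sqrt{\theta\rho}$ and $Y_*=\sqrt{\theta/\rho}$, so that $T(\pm Y_*)=0$. Define
\[
 \xi=\operatorname{arsinh}(Y/Y_0),\qquad\Lambda=\sqrt{1+Y_0^2/Y^2},\qquad J=\rho|Y|+\theta/|Y|\asymp|\chi| .
\]
Direct computation shows that
\begin{equation}\label{Ident}
 T^2+Y_0^2=J^2,\qquad\frac{dT}{d\xi}=J\Lambda,\qquad\frac{d\log|Y|}{d\xi}=\Lambda\sgn Y .
\end{equation}
Let $K=3+3/(1-kt_+)$.

\begin{definition}
An \emph{admissible arc} is a subset of $\Omega$ which is the graph of a locally Lipschitz function $S=S(Y)$ on an interval, and whose slope $\beta=d\log S/d\xi$ satisfies $|\beta|\le K-|g|^{1/2}$ almost everywhere.
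\end{definition}

Arcs with constant $S$ are admissible. So are arcs of the ridge, on which $|\beta|=2\Lambda\le3$.

To measure expansion we use the angle $\varphi=\arctan Y$. In this coordinate $T$ maps each of the intervals $(-\pi/2,0)$ and $(0,\pi/2)$ onto $(-\pi/2,\pi/2)$, with derivative
\[
 D(\varphi)=\frac{\rho\sin^2\varphi+\theta\cos^2\varphi}{\rho^2\sin^2\varphi+\theta^2\cos^2\varphi}\ge\frac1{\max\{\rho,\theta\}}>1 .
\]

\begin{lemma}\label{LemArc}
On an admissible arc there is at most one point with $x'=0$, and each of the sets $\{\omega=+1\}$ and $\{\omega=-1\}$ is a subarc (possibly empty). The image of each subarc is admissible. On each subarc $\varphi'$ is an increasing locally Lipschitz function of $\varphi$, and almost everywhere
\begin{equation}\label{Exp}
 \frac{d\varphi'}{d\varphi}\ge e^{-C\varepsilon}D(\varphi).
\end{equation}
\end{lemma}

\begin{proof}
The map $x\mapsto x'$ is a continuous selection of two smooth maps. Hence it is locally Lipschitz along the arc, and almost everywhere it has the derivative of the map in use. We treat the two types separately.

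\emph{Free steps.} Fix $Y_1\in(0,\min\{1,Y_*\})$ such that $\Lambda\ge K$ for $|Y|\le Y_1$. Along the arc the derivative of an $O_1(M)$ term with respect to $\xi$ is $O(M\Lambda)$, and $dt/d\xi=t(\beta-2\Lambda\sgn Y)$. By \eqref{Free} and \eqref{Ident},
\begin{align}
 \frac{dY'}{d\xi}&=\frac{J\Lambda}u+\frac{kt}{u^2}\,T\cdot(\beta-2\Lambda\sgn Y)+O(\delta J\Lambda),\label{DY}\\
 \frac{d\log S'}{d\xi}&=\beta-\frac{kt}u(\beta-2\Lambda\sgn Y)+O(\delta\Lambda).\label{DS}
\end{align}
If $|Y|\le Y_1$, the middle term of \eqref{DY} is positive. If $|Y|\ge Y_1$, then $t=O(\delta)$, and this term is absorbed by the remainder. So $dY'/d\xi\ge(1-C\delta)J\Lambda/u$ in either case. Also $(Y'^2+Y_0^2)^{1/2}\le(1+C\delta)J/u$. It follows that
\begin{equation}\label{DXi}
 \frac{dY'}{dY}\ge(1-C\delta)\frac{dT}{dY},\qquad\frac{d\xi'}{d\xi}\ge(1-C\delta)\Lambda .
\end{equation}
Since $t+\delta\le C\varepsilon$, we get from \eqref{Free}
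\begin{equation}\label{Close}
 |Y'-T(Y)|\le C\varepsilon|\chi|,\qquad\text{while}\quad1+T(Y)^2\asymp\chi^2 .
\end{equation}
Together with \eqref{DXi} this proves \eqref{Exp}.

Let us estimate the slope $\beta'$ of the image. If $|Y|\le Y_1$, then \eqref{DS} and \eqref{DXi} give $|\beta'|\le1+3/(1-kt_+)+o(1)\le K-1$. If $|Y|\ge Y_1$, they give
\[
 |\beta'|\le|\beta|/\Lambda+C\delta .
\]
For $|Y|\le\max\{1,Y_*\}$ the factor $\Lambda$ is bounded away from $1$, so $|\beta'|\le K-c$. For larger $|Y|$ we have $\delta\le2|g|$ and $g'=g(\rho-\theta/Y^2+O(\delta))$. Thus $|g'|\le\rho_1|g|$ with $\rho_1=(1+\rho)/2$, and
\[
 |\beta'|\le K-|g|^{1/2}+C|g|\le K-|g'|^{1/2}.
\]
The required bound therefore holds in all cases.

\emph{Blocked steps.} The image lies on the ridge, so its slope is admissible. Along the arc $dy/dY=1+o(1)$ and $ds/dy=O(s)$. Hence $d\kappa/dy=2y/s+O(1)$, and
\[
 \frac{dr}{dy}=\Big(\frac{dr_1}{d\kappa}+o(1)\Big)\frac{2y}s+O(1).
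\]
By \eqref{Blocked} and the inequality $y^2\le Cs$, we have $\partial_y\Psi=-hr+o(1)$, $\partial_r\Psi=-hy+O(s)$ and $\partial_s\Psi=O(1)$. Consequently,
\begin{equation}\label{DG}
 \frac{dg'}{dy}=-h\Big(r_1+2\kappa\frac{dr_1}{d\kappa}\Big)+o(1)\le-\frac h2 .
\end{equation}
As $Y'=1/(\gamma g')$, this yields $d\varphi'/d\varphi\ge c$ wherever $g'\ne0$. Since $\varepsilon\asymp1$ and $D$ is bounded, \eqref{Exp} follows.

Finally, near a point with $x'=0$ all steps are blocked. By \eqref{DG} such a point is isolated on the arc, and $\omega$ jumps there from $-1$ to $+1$ as $Y$ increases. Elsewhere $\omega$ is locally constant, so there is at most one such point. On each of the remaining subarcs the map $Y\mapsto Y'$ is increasing and locally bi-Lipschitz. Thus its image is a graph with the slope estimated above.
\end{proof}

By induction, an admissible arc $\Gamma$ contains at most countably many points from which the MCD terminates, and we disregard them. Every other point has an itinerary $\omega_j=\omega(x_j)$, $j\ge0$. Let $\mes$ be the Lebesgue measure on $\Gamma$ in the coordinate $\varphi$.

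We compare itineraries with those of $T$. Let $\psi_\pm$ be the inverse branches of $T$ in the coordinate $\varphi$, extended to $I=[-\pi/2,\pi/2]$. For a word $\sigma=(\sigma_0,\dots,\sigma_{n-1})$ put
\[
 \psi_\sigma=\psi_{\sigma_0}\circ\dots\circ\psi_{\sigma_{n-1}},\qquad\mathsf P(\sigma)=|\psi_\sigma(I)|/\pi .
\]
This defines a probability measure $\mathsf P$ on infinite sequences of symbols.

\begin{lemma}\label{LemMes}
For every admissible arc $\Gamma$, every word $\sigma$ of length $n$ and every $E\ge0$,
\[
 \mes\Big\{x_0\in\Gamma\Bigm|(\omega_0,\dots,\omega_{n-1})=\sigma,\ \sum_{j<n}\varepsilon_j\le E\Big\}\le\pi e^{CE}\,\mathsf P(\sigma).
\]
\end{lemma}

\begin{proof}
We have $|\varphi_j-\psi_{\omega_j}(\varphi_{j+1})|\le C\varepsilon_j$. Indeed, if $\varepsilon_j$ is below a small constant, then the step is free and the inequality follows from \eqref{Close}; otherwise it is trivial.

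Put $\tilde\varphi_n=\varphi_n$ and $\tilde\varphi_j=\psi_{\omega_j}(\tilde\varphi_{j+1})$. The maps $\psi_\pm$ are contractions, so $\sum_j|\varphi_j-\tilde\varphi_j|\le C\sum_{j<n}\varepsilon_j$. By Lemma~\ref{LemArc}, the points with the given itinerary form a subarc on which $\varphi_0\mapsto\varphi_n$ is increasing and locally bi-Lipschitz. As $\log D$ is Lipschitz continuous, \eqref{Exp} shows that almost everywhere on the set in question
\[
 \frac{d\varphi_n}{d\varphi_0}\ge e^{-CE}\prod_{j<n}D(\tilde\varphi_j)=e^{-CE}\Big(\frac{d\psi_\sigma}{d\varphi}(\varphi_n)\Big)^{-1}.
\]
It remains to change variables and integrate $d\psi_\sigma/d\varphi$ over $I$.
\end{proof}

Split a sequence of symbols into maximal \emph{runs} of equal symbols. Let $n_i$ be the time at which the $i$th run starts (so $n_1=0$), and let $R_i=n_{i+1}-n_i$ be its length. Contraction and the Lipschitz continuity of $\log D$ imply that the derivative of $\psi_\sigma$ is $\asymp\mathsf P(\sigma)$ on $I$, uniformly in $\sigma$. Hence $\mathsf P(\sigma\tilde\sigma)\asymp\mathsf P(\sigma)\mathsf P(\tilde\sigma)$. The map $\psi_\pm$ fixes $\pm\pi/2$ and has derivative $\rho$ there. Therefore
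\begin{equation}\label{Tail}
 \mathsf P(R_i\ge l\mid\omega_0,\dots,\omega_{n_i})\asymp\rho^{\,l}\qquad(i,l\ge1).
\end{equation}
The next lemma expresses the progress of the MCD through the lengths of runs.

\begin{lemma}\label{LemRun}
For a nonterminating orbit in $\Omega$ all runs are finite, $\sum_{j=0}^{n_2-2}\varepsilon_j\le C$, and for $i\ge2$
\[
 \varepsilon_{n_i-1}\asymp\sum_{j=n_i-1}^{n_{i+1}-2}\varepsilon_j\asymp\min\big\{1,\ f(x_{n_i-1})\rho^{-2R_i}\big\}.
\]
\end{lemma}

\begin{proof}
Consider a run of the symbol $+1$ that starts at time $n$ and has length $R$; the other symbol is treated in the same way. If $\omega_j=+1$ and $Y_j<Y_*/2$, then $Y_{j+1}\le-c$ by \eqref{Free} or \eqref{Sym}, so $\omega_{j+1}=-1$. Similarly, $Y_j>2Y_*$ implies $\omega_{j+1}=+1$.

Hence for $n\le j\le n+R-2$ the steps are free, $Y_j\ge Y_*/2$, and $\delta_j\asymp g_j$. By \eqref{Free}, both ratios $Y_{j+1}/Y_j$ and $g_{j+1}/g_j$ have the form
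\[
 \rho-\theta/Y_j^2+O(g_j)\le\rho_1<1 .
\]
Thus $R$ is finite, and the sums of $g_j$ and of $Y_j^{-2}$ over these indices are bounded. Furthermore, $Y_{n+R-1}\le2Y_*$. If $R\ge2$, this gives $Y_{n+R-2}\asymp1$, and the ratios $Y_{j+1}/Y_j$ with $j\le n+R-3$ are bounded away from zero. Multiplying them, we obtain
\begin{equation}\label{Height}
 1+|Y_n|\asymp\rho^{-R}.
\end{equation}
For $R=1$ this relation is immediate. Since $S_j\le CS_n$ and $\gamma S_nY_n^2\le1$, we also have
\[
 \sum_{j=n}^{n+R-2}\varepsilon_j\le CS_nY_n^2\le C\min\{1,f(x_n)\rho^{-2R}\}.
\]

It remains to consider the step from $x_{n-1}$ when $n\ge1$. If it is free, then $1+|Y_n|\asymp|\chi_{n-1}|$ by \eqref{Free}. If it is blocked, then $\varepsilon_{n-1}\asymp1$ and $S_{n-1}Y_n^2\ge c$ by \eqref{Sym}. In both cases \eqref{Height} gives $\varepsilon_{n-1}\asymp\min\{1,f(x_{n-1})\rho^{-2R}\}$.
\end{proof}

\subsection{The rate for almost every starting point}

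Let us explain the idea of the proof first. When the error is about $r^2$, a run with $\rho^R\le r$ reduces it by a fixed factor. By \eqref{Tail}, such a run occurs about once in $1/r$ iterations, which suggests $f(x_n)\approx n^{-2}$. The distribution of itineraries of the MCD differs from $\mathsf P$. However, by Lemma~\ref{LemMes} and \eqref{Decr} the discrepancy grows only when the method makes progress, and this is enough for both bounds.

\begin{theorem}\label{ThMain}
Let $d=m=2$, let the problem be nondegenerate, and let $A_1>A_2$. Then there are a neighbourhood $V$ of $0$ and a constant $C$ such that the following statements hold for the MCD.
\begin{enumerate}
\item[(a)] For Lebesgue almost every $x_0\in V$ with $f_1(x_0)\ge f_2(x_0)$ the method does not terminate, and
\[
 f(x_n)\le C\,\frac{\log^2n}{n^2}\qquad\text{for all sufficiently large }n .
\]
\item[(b)] For every nonincreasing positive sequence $\{b_n\}$ with $\sum_n\sqrt{b_n}<\infty$, and almost every $x_0\in V$ with $f_1(x_0)\ge f_2(x_0)$,
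\[
 \limsup_{n\to\infty}f(x_n)/b_n=\infty .
\]
In particular, one can take $b_n=n^{-2}\log^{-2-\eta}n$ for $n\ge2$, with any $\eta>0$.
\end{enumerate}
Both statements also hold for almost every point of the ridge in $V$, with respect to arc length.
\end{theorem}

\begin{proof}
Near $0$ the set $\Omega$ is foliated by the admissible arcs $S=\mathrm{const}$, and the two halves of the ridge are admissible. By Fubini's theorem it suffices to argue on one admissible arc $\Gamma$.

(a) Let $0<r<1/2$, let $M$ be a positive integer, and put $N=C_1M$ with a large integer constant $C_1$. Suppose that $f(x_N)\ge r^2$. By \eqref{Decr},
\begin{equation}\label{Budget}
 \sum_{j<N}\varepsilon_j\le C\log\frac{f(x_0)}{f(x_N)}\le C\log\frac1r .
\end{equation}
By Lemma~\ref{LemRun}, every run with $i\ge2$, $n_i\le N$ and $\rho^{R_i}\le r$ contributes at least $c$ to this sum. Hence the first $N$ symbols have one of two properties:
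\begin{enumerate}
\item[(i)] $n_{M+2}\ge N$;
\item[(ii)] $n_{M+2}<N$, and the number $Q$ of indices $i\in\{2,\dots,M+1\}$ with $\rho^{R_i}\le r$ does not exceed $C_2\log(1/r)$.
\end{enumerate}
By \eqref{Tail}, the lengths $R_i$ have a uniformly bounded conditional exponential moment. So (i) has $\mathsf P$-probability at most $e^{-M}$, if $C_1$ is large enough. Again by \eqref{Tail}, $\mathsf Ee^{-Q}\le(1-cr)^M$, so (ii) has probability at most $r^{-C_2}e^{-crM}$. Summing the estimate of Lemma~\ref{LemMes} over these words and using \eqref{Budget}, we get
\[
 \mes\{x_0\in\Gamma\mid f(x_N)\ge r^2\}\le Cr^{-C}e^{-crM}.
\]
For $M=\lceil C_3r^{-1}\log(1/r)\rceil$ with large $C_3$ the right-hand side is at most $Cr$. Take $r=2^{-l}$ and apply the Borel--Cantelli lemma. For almost every $x_0$ and all large $l$ we obtain $f(x_{N_l})<4^{-l}$, where $N_l\asymp l2^l$. As $f(x_n)$ is nonincreasing, this proves (a).

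(b) Since $b_n$ can be replaced by its integer multiples, it suffices to show that the set $B$ of nonterminating points $x_0\in\Gamma$ with $f(x_n)\le b_n$ for all $n$ has measure zero. Define the following functions of the itinerary:
\[
 X_i=\min\{1,b_{i-2}\rho^{-2R_i}\},\qquad i\ge2 .
\]
As $n_i-1\ge i-2$, Lemma~\ref{LemRun} shows that on $B$
\begin{equation}\label{Dom}
 \sum_{j\le n_{i+1}}\varepsilon_j\le C+C(X_2+\dots+X_i).
\end{equation}
On $B$ we also have $\sum_j\varepsilon_j=\infty$, for otherwise $f(x_n)$ would have a positive limit by \eqref{Decr}. Therefore $\sum_iX_i=\infty$ on $B$.

Fix $Z>0$, and stop each itinerary at time $n_{i+1}$, where $i$ is the first index with $X_2+\dots+X_i>Z$. The resulting words define disjoint cylinders contained in the event $\{\sum_iX_i>Z\}$. Since $X_i\le1$, Lemma~\ref{LemMes} and \eqref{Dom} give
\begin{equation}\label{Null}
 \mes B\le Ce^{C_4Z}\,\mathsf P\Big(\sum_iX_i>Z\Big).
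\end{equation}
By \eqref{Tail}, the conditional expectation of $X_i$ given $\omega_0,\dots,\omega_{n_i}$ is at most $C\sqrt{b_{i-2}}$. Hence for every $p>0$
\[
 \mathsf E\exp\Big(p\sum_iX_i\Big)\le\prod_{i\ge2}\Big(1+Ce^p\sqrt{b_{i-2}}\Big)<\infty .
\]
Take $p>C_4$ and apply Markov's inequality. The right-hand side of \eqref{Null} tends to zero as $Z\to\infty$, so $\mes B=0$.
\end{proof}

The rate in Theorem~\ref{ThMain} cannot be achieved with bounded step sizes, such as constant ones or those of Armijo's rule in \cite{Dol20}.

\begin{proposition}\label{PrBounded}
Under the assumptions of Theorem~\ref{ThMain}, for every $\bar\alpha>0$ there is a neighbourhood of $0$ with the following property. Let $x_0$ belong to it and $f_1(x_0)>f_2(x_0)$. If Step~3 is replaced by any choice of $\alpha_n\in[0,\bar\alpha]$ such that $f(x_{n+1})\le f(x_n)$, then $\liminf_nnf(x_n)>0$.
\end{proposition}

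\begin{proof}
For $w>0$ we have $\langle\nabla w,v\rangle\le w^2$ by \eqref{Dir}, and $v=g\tau+O(w^2)$ by \eqref{V}. Since $\langle\nabla^2w(0)\tau,\tau\rangle=A_1-A_2>0$, the second derivative of $w$ along the step is at least $cg^2-Cw^4$. Thus $w'\ge w-Cw^2>0$, with $C$ depending on $\bar\alpha$, and $1/w'\le1/w+2C$. It remains to note that $f=L+\lambda_2w\ge\lambda_2w$.
\end{proof}

\begin{remark}
In the limit system the reciprocal step size is $A\sin^2\varphi$, and the Lebesgue measure in $\varphi$ is invariant. The reciprocal step sizes therefore follow the arcsine law on $[0,A]$. This is the type of distribution imposed deliberately in \cite{PZ,AP} to accelerate gradient descent, whereas here it is produced by the line search. This observation is not used in the proofs.
\end{remark}

\begin{example}
All the regimes occur for the strongly convex function
\[
 f(x,y)=\max\Big\{x+\frac{x^2+3y^2}2,\ -x+\frac{x^2+2y^2}2\Big\},
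\]
for which $A_1=3$, $A_2=2$ and $h=5/2$. For almost every starting point near the origin with $4x+y^2\ge0$, the error is $O(n^{-2}\log^2n)$. The same region contains exceptional points with $nf(x_n)\to35/24$, by Theorem~\ref{ThWorst}(a). By Theorem~\ref{ThWorst}(b), the region $4x+y^2<0$ contains open sets on which $nf(x_n)\to15/16$. So in Theorem~\ref{ThMain} one can remove neither the words ``almost every'' nor the restriction to one side of the ridge.
\end{example}

\section{The piecewise affine case}\label{SecPA}

If all $f_i$ are affine, one can omit the line search and put $x_{n+1}=x_n+v_n/a_n$. This is the method of global codifferential descent (MGCD) of \cite{Dol20}. Both methods terminate, and \cite[Remark~4.3]{Dol20} asks how they compare and how many iterations they need. Here the line search can be harmful.

\begin{proposition}
Let $f(x,y)=\max\{|x|+y,\ 3|x|+y-2,\ 0\}$, which is a maximum of five affine functions, and let $N$ be a positive integer. From the point $(1,4N)$ the MCD needs more than $N$ iterations to reach a minimizer, while the MGCD needs two.
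\end{proposition}

\begin{proof}
At $(1,y)$ with $y\ge4$ the hypodifferential is the convex hull of
\[
 (0,1,1),\quad(-2,-1,1),\quad(0,3,1),\quad(-6,-3,1),\quad(-y-1,0,0).
\]
The point $(-\frac12,\frac12,1)$ lies between the first two of them. Its inner products with all five are at least its squared norm $\frac32$, so it is the element of least norm. Along the search ray $f$ has slope $-\frac32$ for $\alpha<2$, slope $-\frac12$ for $2<\alpha<4$, and slope $\frac12$ afterwards. Hence the MCD moves to $(-1,y-4)$. By symmetry its $N$th iterate is $((-1)^N,0)$, where $f=1$.

The MGCD first moves to $(0,y)$ with $y=4N-2$. The same test shows that the element of least norm there is $(-y,0,y^2)/(1+y^2)$. So the second iterate is $(0,0)$, where $f=0$.
\end{proof}

\section{Conclusions}

For generic nondegenerate minimax problems with $2\le m\le d$, the worst-case rate of the MCD is exactly $1/n$. For two functions of two variables with different curvatures along the ridge, the exact line search improves the exponent to $2$ for almost every starting point on one side of the ridge near the solution, and no larger exponent is possible there. For piecewise affine functions, the number of iterations of the MCD is unbounded already for five pieces in the plane.

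Our analysis of minimax problems is local and assumes that all functions are active at the solution. The lower bound in Theorem~\ref{ThMain}(b) is proved along a subsequence of iterations. We do not know the typical rate for more than two variables, where the rescaled dynamics has additional directions and the coding by two symbols is no longer sufficient.

\end{document}
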